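\documentclass[conference]{IEEEtran}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\newcommand{\RL}{R_{\mathrm{LE}}}
\newcommand{\RP}{R_{\mathrm{PC}}}

\begin{document}
\title{On the Worst-Case Loss of the Liu--Erkip Sum Rate in the $K$-user Cascade Gaussian Z-Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a $K$-user cascade Gaussian Z-interference channel, receiver $i$ hears only transmitters $i$ and $i-1$. Liu and Erkip gave a recursive sum rate for this channel, achieved at full power without message splitting. We determine the largest factor by which any code can exceed it. For all $K$, gains and powers, the sum capacity is at most $3/2$ times their rate. If no cross gain exceeds one, it is at most $4/3$ times their rate. Neither bound has an additive term, and the constants are best possible for every $K\geq3$ and every $K\geq4$ respectively. If the powers in their scheme are optimized, the best constant for arbitrary gains and $K\geq3$ is $4/3$, up to an additive $K/6$ bits. Our converse also shows that in every 2-user Gaussian interference channel with weak cross links, the better of time division and treating interference as noise achieves at least $3/4$ of the sum capacity. This fraction is also tight.
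\end{abstract}

\section{Introduction}
The sum capacity of the 2-user Gaussian interference channel (GIC) is known under strong interference \cite{Sato}, under noisy interference \cite{AV}\cite{MK}\cite{SKC}, and when one cross link is absent \cite{Sason}. In these cases no message has to be split: each receiver either decodes the interference or treats it as noise. In general, the Han-Kobayashi (HK) scheme \cite{HK} gains by splitting messages into common and private parts, and Etkin, Tse and Wang \cite{ETW} showed that it comes within one bit of capacity.

Liu and Erkip \cite{LE} studied the cascade Gaussian Z-interference channel (CGZIC), in which $K$ users form a chain and each one disturbs only its successor. They gave a one-pass recursion for a sum rate $\RL$ that needs no splitting. For $K=3$ they showed that $\RL$ is the sum capacity in three regimes and is within 0.5 bits of it in a fourth. This leaves open how far below the sum capacity $\Cs$ the recursion can fall, either in the remaining regimes or in longer chains.

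In this paper we find the exact worst case. We show that $\Cs\leq\frac32\RL$ for every CGZIC. Unless a strong link is directly followed by a weak one, we show that $\Cs\leq\frac43\RL$. Explicit channels with three and four users, respectively, approach these ratios. Since lowering one power repairs those two examples, we also consider the recursion with optimized powers. Its sum rate $\RP$ satisfies $\Cs\leq\frac43\RP+K/6$ for all gains, and a 3-user example that needs splitting shows that the coefficient $4/3$ cannot be lowered. The main work is in the second bound. A ratio that holds at moderate powers leaves no room for the additive constants of the usual genie arguments. We remove them by combining the entropy power inequality (EPI) with a nonlinear term that telescopes along the chain.

In related work, Zhou and Yu \cite{ZY} approximated the capacity region of the cyclic GIC, which contains the CGZIC, to within a constant gap when all links are weak. Chaluvadi, Madhuri and Bhashyam \cite{CMB} gave further conditions under which unsplit schemes achieve the sum capacity of a cascade. These results either use splitting or restrict the channel to cases where splitting is useless. Unsplit Gaussian codes in general networks were studied by Baccelli, El Gamal and Tse \cite{BET}. Worst-case ratios between schemes were studied by Chan, Wang and Jafar \cite{CWJ} at the level of generalized degrees of freedom. For the symmetric 2-user GIC, the ratio $4/3$ can be read from the high-power curve in \cite{ETW}. We show that it is an upper bound at all powers, with or without symmetry, whenever both links are weak.

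Section II gives the model, and Section III restates the recursion. Section IV proves the three bounds and their tightness. Section V draws consequences for the 3-user CGZIC and the 2-user GIC.

\emph{Notation}: Logarithms have base 2, $\C(x)=\frac12\log(1+x)$ and $x^+=\max\{x,0\}$. The entropy power of a random vector $A^n$ is $\N(A^n)=2^{2h(A^n)/n}/(2\pi e)$. The vector $Z^n$ has i.i.d. $\mathcal{N}(0,1)$ entries and is independent of all inputs.

\section{Channel Model}
The real $K$-user CGZIC in standard form is
\begin{equation*}
Y_i=X_i+a_{i-1}X_{i-1}+Z_i,\quad i=1,\ldots,K,
\end{equation*}
with i.i.d. noise $Z_i\sim\mathcal{N}(0,1)$, gains $a_i\geq0$, and the convention $a_0=a_K=0$. Link $i$ is \emph{weak} if $a_i\leq1$ and \emph{strong} otherwise. The users have independent uniform messages, and their codewords satisfy $E\|X_i^n\|^2\leq nP_i$ with $P_i>0$. The sum capacity $\Cs$ is the supremum of $\sum_iR_i$ over the rate tuples achievable with vanishing average error probability.

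We use the powers
\begin{align*}
J_i&=a_{i-1}^2P_{i-1}, & Q_i&=\min\{a_i^2,1\}P_i,\\
S_i&=1+P_i+J_i, & U_i&=(1+P_i)/(1+Q_i),
\end{align*}
and the rates
\begin{align*}
c_i&=\C(P_i), & m_i&=\C(Q_i),\\
s_i&=\tfrac12\log S_i, & e_i&=\tfrac12\log(U_i+J_i).
\end{align*}
Here $J_1=Q_0=Q_K=0$ and $m_0=m_K=0$. Note that $Q_{i-1}\leq J_i$, with equality if link $i-1$ is weak. Sums over $i$ run from 1 to $K$.

\section{Sum Rate Without Message Splitting}
\begin{definition}
Let $\ell_0=0$ and, for $i=1,\ldots,K$,
\begin{equation}
\label{rec}
r_i=\min\{c_i,\ s_i-\ell_{i-1}\},\quad \ell_i=\min\{r_i,m_i\}.
\end{equation}
The \emph{Liu--Erkip sum rate} is $\RL=\sum_ir_i$, and its \emph{leakage} is $L=\sum_i\ell_i$. The maximum of $\RL$ over all powers $0\leq P_i'\leq P_i$ is denoted by $\RP$.
\end{definition}

This is the rate of \cite[Theorem 1]{LE}, where $r_i$ is written as $\C(h_i^2P_i)$. It is achieved with one Gaussian codebook per user. Receiver $i$ treats the interference as noise if $r_{i-1}\geq\C(J_i)$, and otherwise decodes both messages jointly. Hence
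\begin{equation*}
L\leq\RL\leq\RP\leq\Cs.
\end{equation*}

The following reduction uses the link removal idea of \cite[Lemma 2]{LE}.

\begin{lemma}
\label{cut}
By setting some gains to zero, one can arrange that
\begin{equation}
\label{tight}
s_i=r_i+\ell_{i-1},\quad i=1,\ldots,K,
\end{equation}
without changing any $r_i$, increasing $L$ or decreasing $\Cs$.
\end{lemma}
\begin{IEEEproof}
If (\ref{tight}) fails at $i$, then $r_i=c_i$. Set $a_{i-1}=0$. Now $s_i=c_i$ and $\ell_{i-1}=0$, so (\ref{tight}) holds at $i$ and the rest of the recursion is unchanged. The sum capacity does not decrease, because receiver $i$ can simulate the removed interference from an independently drawn message.
\end{IEEEproof}

Our examples have a parameter $p\to\infty$, with $K$ fixed. We write $x\doteq d$ if $x=\frac d2\log p+O(1)$. Since (\ref{rec}) involves only minima and differences, it can be run directly on the exponents $d$. The competing schemes use Gaussian layers and successive decoding. Every layer will have a signal to interference plus noise ratio (SINR) of at least $p/2$, for large $p$, at each receiver that decodes it. It can therefore carry the rate $\C(p/2)\doteq1$. Each example extends to larger $K$ by appending isolated users of unit power.

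\section{Capacity Results}
Fix a block length $n$ and independent inputs that satisfy the power constraints. Define
\begin{align*}
\rho_i&=\tfrac1nI(X_i^n;Y_i^n), & G_i&=2^{2\rho_i},\\
T_i&=\N(\min\{a_i,1\}X_i^n+Z^n), & t_i&=\tfrac12\log T_i,
\end{align*}
with $T_0=1$. Then $1\leq T_i\leq1+Q_i$, so that $0\leq t_i\leq m_i$ and $t_0=t_K=0$. By Fano's inequality, a bound on $\sum_i\rho_i$ that holds for all $n$ and all inputs is a bound on $\Cs$. All our converses start from the next lemma.

\begin{lemma}
\label{local}
Let $V_i=1+(T_i-1)/\min\{a_i^2,1\}$ if $a_i>0$, and $V_i=1+P_i$ if $a_i=0$. Then
\begin{equation}
\label{nonlin}
G_iT_{i-1}\leq S_i,\quad G_i\leq V_i,\quad G_iT_{i-1}\leq V_i+J_iT_i.
\end{equation}
Consequently $\rho_i\leq c_i$ and
\begin{align}
\rho_i+t_{i-1}&\leq s_i,\label{la}\\
\rho_i-t_i&\leq c_i-m_i,\label{lb}\\
\rho_i+t_{i-1}-t_i&\leq e_i.\label{lc}
\end{align}
\end{lemma}
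\begin{IEEEproof}
Write $X=X_i^n$, $W=a_{i-1}X_{i-1}^n$ and $Z=Z^n$. Then $G_i=\N(X+W+Z)/\N(W+Z)$. By data processing, $\N(W+Z)\geq T_{i-1}$ and $I(X;X+W+Z)\leq I(X;X+Z)$. Hence
\begin{equation*}
G_iT_{i-1}\leq\N(X+W+Z),\quad G_i\leq\N(X+Z).
\end{equation*}
The right sides are at most $S_i$ and $1+P_i$, since Gaussian vectors maximize entropy. This proves the first inequality in (\ref{nonlin}), and all three if $a_i=0$.

Otherwise let $b=1/\min\{a_i^2,1\}\geq1$, so that $\N(X+\sqrt bZ)=bT_i$. The EPI gives $\N(X+Z)+b-1\leq bT_i$, and hence $G_i\leq V_i$. It also gives the first step in
\begin{align*}
\N(X+W+Z)+b-1&\leq\N(X+W+\sqrt bZ)\\
&\leq\frac{\N(X+\sqrt bZ)\,\N(W+\sqrt bZ)}{b}\\
&\leq T_i(J_i+b).
\end{align*}
The second step is $I(W;X+W+\sqrt bZ)\leq I(W;W+\sqrt bZ)$, the submodularity of the entropy of sums \cite{Madiman}. This proves the third inequality in (\ref{nonlin}).

Finally, $V_i/T_i=b-(b-1)/T_i$ is nondecreasing in $T_i$ and equals $U_i$ at $T_i=1+Q_i$. Thus $V_i\leq U_iT_i$, which also holds if $a_i=0$. Taking logarithms gives (\ref{la})--(\ref{lc}).
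\end{IEEEproof}

Inequality (\ref{lc}) sharpens the genie bound of \cite{ETW}, whose right side for a weak link $i$ is $\C(J_i+P_i/(1+Q_i))$.

\subsection{Sum Capacity for Arbitrary Gains}
\begin{theorem}
\label{all}
Every $K$-user CGZIC satisfies
\begin{equation*}
\Cs\leq\RL+\tfrac12L\leq\tfrac32\RL.
\end{equation*}
For every $K\geq3$, the supremum of $\Cs/\RL$ is $3/2$.
\end{theorem}
\begin{IEEEproof}
For tightness, take
\begin{equation}
\label{ex1}
(P_1,P_2,P_3)=(p,p^2,p),\quad(a_1^2,a_2^2)=(p,1/p).
\end{equation}
Both $(c_i)$ and $(s_i)$ have exponents $(1,2,1)$, and $(m_i)\doteq(1,1,0)$. Thus $(r_i)\doteq(1,1,0)$ and $\RL\doteq2$. Now let user 2 transmit with power $p$. Receiver 1 has SINR $p$. Receiver 2 decodes user 1 at SINR $p^2/(1+p)$ and then its own message at SINR $p$. Receiver 3 treats interference as noise and has SINR $p/2$. The sum rate has exponent 3.

For the converse, assume (\ref{tight}) by Lemma \ref{cut}. Add (\ref{la}) and (\ref{lb}) over all $i$. The terms $t_i$ cancel, and since $c_i\leq s_i$ and $m_i\geq\ell_i$,
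\begin{equation*}
2\Cs\leq\sum_i(2s_i-\ell_i)=2\RL+L.
\end{equation*}
\end{IEEEproof}

\subsection{Sum Capacity in the Descent-Free Regime}
\begin{definition}
A CGZIC has a \emph{descent} at user $i$ if $a_{i-1}>1>a_i>0$. It is \emph{descent-free} if there is no such user.
\end{definition}

In particular, a channel whose links are all weak is descent-free.

\begin{theorem}
\label{weak}
Every descent-free $K$-user CGZIC satisfies
\begin{equation}
\label{outer}
3\Cs\leq\sum_i\left[2s_i+(s_i-m_{i-1}-m_i)^+\right]
\end{equation}
and
\begin{equation*}
\Cs\leq\RL+\tfrac13L\leq\tfrac43\RL.
\end{equation*}
For every $K\geq4$, the supremum of $\Cs/\RL$ over channels whose links are all weak is $4/3$.
\end{theorem}

For weak links, adding (\ref{la})--(\ref{lc}) gives (\ref{outer}) only up to a constant per user. To remove this constant we return to (\ref{nonlin}) and replace the telescoping factor $T_i^2$ by $g(T_i)$, where
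\begin{equation*}
g(T)=T\max_{0\leq\lambda\leq1}\lambda(T-\lambda)=\begin{cases}T^3/4,&1\leq T\leq2,\\ T(T-1),&T\geq2.\end{cases}
\end{equation*}
The key step is the following inequality between real numbers.

\begin{lemma}
\label{key}
Let $u,k,T,T'\geq1$, $J\geq0$ and $Q=k(T-1)$. Suppose that $G,S,H>0$ satisfy
\begin{gather}
GT'\leq S,\quad G\leq uT,\quad GT'\leq(u+J)T,\label{h1}\\
S\geq1+J+k(uT-1),\label{h2}\\
H\geq\max\{1+J,\ S/(1+Q)\}.\label{h3}
\end{gather}
Then $G^3g(T')(1+Q)\leq S^2Hg(T)$.
\end{lemma}
\begin{IEEEproof}
Put
\begin{equation*}
w=GT'/T,\quad\mu=\min\{u,w/2\},\quad\nu=w-\mu,
\end{equation*}
and $\delta=u-\mu\geq0$. By (\ref{h1}), $wT\leq S$ and $J\geq w-u=\nu-\delta$. Rescaling $\lambda$ in the definition of $g$ and using $G\leq uT$, we get
\begin{align*}
G^3g(T')&=wT\max_{0\leq\lambda\leq G}\lambda(wT-\lambda)\leq T^3w\mu\nu,\\
S^2g(T)&=T^3\max_{0\leq z\leq S/T}z(S-z).
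\end{align*}
Choose $z=w\nu/H$. It suffices to show that $z\leq S/T$ and
\begin{equation}
\label{goal}
\mu(1+Q)+z\leq S,
\end{equation}
because then $w\mu\nu(1+Q)\leq Hz(S-z)$.

Condition (\ref{h2}) can be rewritten as
\begin{equation}
\label{h2b}
S\geq J+u(1+Q)+(u-1)(k-1).
\end{equation}
With (\ref{h3}) this gives $H\geq u$. If $\mu=u$ then $\nu\leq J$, and otherwise $\nu=\mu\leq u$. Hence $\nu\leq H$ and $z\leq w\leq S/T$. It remains to prove (\ref{goal}).

Case 1. Suppose $k-1\geq\nu/(1+\nu)$. We have $1+\nu\leq H+\delta$ and $w\leq S\leq H(1+Q)$. Therefore
\begin{equation*}
w(1+\nu)/H\leq w+\delta(1+Q)=\nu+u+\delta Q.
\end{equation*}
Multiplying by $\nu/(1+\nu)$ gives
\begin{align*}
z&\leq\nu+\frac{\nu}{1+\nu}(u-1+\delta Q)\\
&\leq\nu+(u-1)(k-1)+\delta Q.
\end{align*}
So the left side of (\ref{goal}) is at most
\begin{equation*}
(\nu-\delta)+u(1+Q)+(u-1)(k-1),
\end{equation*}
which is at most $S$ by (\ref{h2b}).

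Case 2. Suppose $(k-1)(1+\nu)<\nu$, and put $B=\mu T+\nu$. By (\ref{h3}), $z\leq w\nu(1+Q)/S\leq\nu(1+Q)/T$. Since $1+Q=T+(k-1)(T-1)$, it follows that
\begin{equation}
\label{case2}
\mu(1+Q)+z\leq B+\frac{T-1}{T}(k-1)B.
\end{equation}
We also have two lower bounds on $S$:
\begin{align*}
S&\geq wT=B+\nu(T-1),\\
S&\geq1+\nu+k(\mu T-1)=B+(k-1)(\mu T-1).
\end{align*}
The second follows from (\ref{h2}), $J\geq\nu-\delta$ and $kT\geq1$. Averaging them with weights $1/T$ and $(T-1)/T$ gives
\begin{equation*}
S\geq B+\frac{T-1}{T}\left[\nu+(k-1)(\mu T-1)\right].
\end{equation*}
By the case assumption, the bracket is at least $(k-1)B$. Together with (\ref{case2}), this proves (\ref{goal}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{weak}]
For tightness, take
\begin{equation*}
(P_1,\ldots,P_4)=(p,p^2,p^2,p),\ \ (a_1^2,a_2^2,a_3^2)=(1,1,1/p).
\end{equation*}
Both $(c_i)$ and $(s_i)$ have exponents $(1,2,2,1)$, and $(m_i)\doteq(1,2,1,0)$. Thus $(r_i)\doteq(1,1,1,0)$ and $\RL\doteq3$. Now let user 3 transmit with power $p$. Receivers 1, 2 and 4 decode only their own messages, at SINRs $p$, $p^2/(1+p)$ and $p/2$. Receiver 3 decodes user 2 at SINR $p^2/(1+p)$ and then its own message at SINR $p$. The sum rate has exponent 4.

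For the converse, let
\begin{equation*}
H_i=\max\left\{1+Q_{i-1},\frac{S_i}{1+Q_i}\right\},\quad\psi_i=\frac{g(T_i)}{1+Q_i}.
\end{equation*}
We claim that for every $i$,
\begin{equation}
\label{step}
G_i^3\,\psi_{i-1}\leq S_i^2\,\frac{H_i}{1+Q_{i-1}}\,\psi_i.
\end{equation}
This is the conclusion of Lemma \ref{key} for $G=G_i$, $T=T_i$, $T'=T_{i-1}$, $Q=Q_i$, $S=S_i$ and $H=H_i$. We have to choose $u$, $k$ and $J$.

If $a_i=0$, then $T_i=1$, $Q_i=0$ and $H_i=S_i$. The choice $u=1+P_i$, $k=1$, $J=J_i$ satisfies (\ref{h1})--(\ref{h3}).

If $a_i>0$ and $T_i>1$, choose
\begin{equation*}
u=V_i/T_i,\quad k=Q_i/(T_i-1),\quad J=Q_{i-1}.
\end{equation*}
Then $u,k\geq1$ and $k(uT_i-1)=P_i$, so (\ref{h2}) and (\ref{h3}) hold. The first two inequalities in (\ref{h1}) are in (\ref{nonlin}). For the third, recall that there is no descent at $i$. Either $a_{i-1}\leq1$, in which case $J=J_i$ and (\ref{nonlin}) applies, or $a_i\geq1$, in which case $u=1$ and $G_iT_{i-1}\leq T_i(1+Q_{i-1})$.

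If $a_i>0$ and $T_i=1$, the bounds (\ref{nonlin}) for user $i$ stay valid when $T_i$ is replaced by a slightly larger number and $V_i$ is changed accordingly. Then (\ref{step}) follows by continuity of $g$.

Now multiply (\ref{step}) over $i$. The factors $\psi_i$ cancel because $\psi_0=\psi_K=1/4$. Since
\begin{equation*}
\tfrac12\log\frac{H_i}{1+Q_{i-1}}=(s_i-m_{i-1}-m_i)^+,
\end{equation*}
we obtain (\ref{outer}).

Setting a gain to zero cannot create a descent, so for the remaining claim we may assume (\ref{tight}). Then $s_i-m_{i-1}\leq r_i$, and $(r_i-m_i)^+=r_i-\ell_i$. Hence (\ref{outer}) gives
\begin{equation*}
3\Cs\leq\sum_i(2r_i+2\ell_{i-1}+r_i-\ell_i)=3\RL+L.
\end{equation*}
\end{IEEEproof}

\subsection{Sum Capacity and Optimized Powers}
In the two examples above, it was enough for one user to lower its power. The next theorem measures the loss that remains after all powers are optimized.

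\begin{theorem}
\label{pc}
Every $K$-user CGZIC satisfies
\begin{equation*}
\Cs\leq\tfrac43\RP+K/6.
\end{equation*}
For every $K\geq3$, the coefficient $4/3$ cannot be reduced, even if $K/6$ is replaced by any other function of $K$.
\end{theorem}
\begin{IEEEproof}
For tightness, take
\begin{equation}
\label{ex3}
(P_1,P_2,P_3)=(p,p^3,p),\quad(a_1^2,a_2^2)=(p,1/p).
\end{equation}
Let user 2 send a common layer of power $p^3-p$ and a private layer of power $p$. As in \cite{ETW}, the private layer reaches the next receiver at the noise level. Receiver 2 decodes the common layer, user 1 and the private layer, in this order, at SINRs
\begin{equation*}
\frac{p^3-p}{1+p+p^2},\quad\frac{p^2}{1+p},\quad p.
\end{equation*}
Receiver 3 decodes the common layer at SINR $(p^2-1)/(2+p)$ and its own message at SINR $p/2$. Receiver 1 has SINR $p$. The four layers give a sum rate with exponent 4.

Now run (\ref{rec}) with any powers $P_i'\leq P_i$, and mark the resulting quantities by primes. We always have $r_1'\leq\C(p)$, and there are three cases.
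\begin{itemize}
\item If $r_2'\leq m_2'$, then $r_2'+r_3'\leq s_3'\leq\C(p+p^2)$.
\item If $r_2'>m_2'$ and $P_2'\leq p^2$, then $r_2'+r_3'\leq c_2'-m_2'+s_3'\leq\frac12\log p+\C(2p)$.
\item If $r_2'>m_2'$ and $P_2'>p^2$, then $r_3'\leq s_3'-m_2'\leq\C(1)$. Also $\ell_1'=r_1'$, so $r_1'+r_2'\leq s_2'\leq\C(p^3+p^2)$.
\end{itemize}
Thus $\RP\leq\frac32\log p+O(1)$, which proves tightness.

For the converse, let $\sigma_i=s_{i+1}-c_{i+1}$ for $0\leq i<K$, and $\sigma_K=0$. Define
\begin{equation*}
f_i(P)=\min\{\C(P),\ \C(P+J_i)-m_{i-1}\}\geq0
\end{equation*}
and
\begin{align*}
x_i&=f_i(U_i-1)=\min\{c_i-m_i,\ e_i-m_{i-1}\},\\
y_i&=\min\{f_i(P_i),\ \sigma_i\}.
\end{align*}
We will show that
\begin{equation}
\label{sandwich}
3\Cs\leq\sum_i(2c_i+x_i+y_i)\leq4\RP+K/2.
\end{equation}

Put $\tau_i=(t_i-\sigma_i)^+$ and $d_i=(m_i-\sigma_i)^+$. Then $\tau_i\leq d_i$, and both vanish for $i=0$ and $i=K$. From $\rho_i\leq c_i$, (\ref{la}), (\ref{lb}) and $t_i\leq m_i$,
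\begin{equation}
\label{AB}
\rho_i+\tau_{i-1}\leq c_i,\qquad\rho_i-\tau_i\leq c_i-d_i.
\end{equation}
Let $D_i=\rho_i+\tau_{i-1}-\tau_i-d_{i-1}$. By (\ref{AB}), $D_i\leq c_i-d_{i-1}=f_i(P_i)$. Next, $\tau_i\geq t_i-\sigma_i$ gives
\begin{equation}
\label{Di}
D_i-\sigma_i\leq\rho_i-t_i+\tau_{i-1}-d_{i-1}.
\end{equation}
The right side of (\ref{Di}) is at most $c_i-m_i$ by (\ref{lb}). It is also at most
\begin{equation*}
\rho_i-t_i+\max\{t_{i-1},\sigma_{i-1}\}-m_{i-1}\leq e_i-m_{i-1}.
\end{equation*}
If the maximum is $t_{i-1}$, the last step is (\ref{lc}). Otherwise it follows from (\ref{lb}) and
\begin{equation*}
c_i-m_i+\sigma_{i-1}=\tfrac12\log\left(U_i+\frac{J_i}{1+Q_i}\right)\leq e_i.
\end{equation*}
Therefore $D_i\leq\min\{f_i(P_i),x_i+\sigma_i\}\leq x_i+y_i$. Add this to the two inequalities in (\ref{AB}) and sum over $i$. The terms $\tau_i$ and $d_i$ cancel, leaving the first inequality in (\ref{sandwich}).

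For the second, fix a parity and let the users of the other parity transmit at full power. Each user $i$ of the chosen parity uses $P_i'=U_i-1$ or $P_i'=P_i$. In either case (\ref{rec}) gives $r_i'\geq f_i(P_i')$. With the first choice $a_i^2P_i'\leq1$, so
\begin{equation*}
r_i'+r_{i+1}'\geq x_i+c_{i+1}-\tfrac12.
\end{equation*}
With the second choice,
\begin{equation*}
r_i'+r_{i+1}'\geq\min\{r_i'+c_{i+1},s_{i+1}\}\geq y_i+c_{i+1}.
\end{equation*}
Both bounds hold for $i=K$ if quantities with index $K+1$ are read as zero. The better choice gives the pair $(i,i+1)$ at least $c_{i+1}+\frac12(x_i+y_i)-\frac14$. When the chosen parity is even, user 1 is unpaired and gets $c_1$. Adding the sum rates for the two parities yields
\begin{equation*}
2\RP\geq\sum_i\left[c_i+\tfrac12(x_i+y_i)\right]-K/4,
\end{equation*}
which completes the proof of (\ref{sandwich}).
\end{IEEEproof}

\section{Illustration and Discussion}
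Consider a long chain with $P_i=12$ and $a_i^2=1/4$. The recursion gives one bit to every user after the first. The two closed-form sum rate bounds of \cite{ETW}, applied along the chain, allow about 1.40 and 1.43 bits per user, so they do not imply Theorem \ref{weak}. Bound (\ref{outer}) allows $4/3$ bits per user as $K\to\infty$.

The factor $4/3$ is also approached by homogeneous chains. Let $P_i=p^3$ and $a_i^2=1/p$, and let every user split its power as user 2 does in (\ref{ex3}). Each receiver decodes its own common layer, the interfering common layer and its own private layer, at SINRs of at least
\begin{equation}
\label{hom}
\frac{p^3-p}{1+p+p^2},\quad\frac{p^2-1}{2+p},\quad\frac p2.
\end{equation}
Every user gets exponent 2, whereas $(r_i)\doteq(3,1,2,1,2,\ldots)$. The ratio tends to $4/3$ as $p\to\infty$ and then $K\to\infty$.

Theorem 1 of \cite{LE} states that $\RL$ is the largest sum rate of any HK scheme with Gaussian inputs and no time sharing. The scheme used for (\ref{ex3}) belongs to that class, so this maximality statement does not hold in general. Its proof replaces a rate constraint on user 2 by a weaker direct link. That replacement undervalues a private layer which is decoded after the interference has been removed. We have used only the achievability of $\RL$, which is unaffected.

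For three users, Lemma \ref{local} extends the half-bit result of \cite{LE} to every channel whose first link is weak.

\begin{corollary}
A 3-user CGZIC with $a_1\leq1$ satisfies $\Cs\leq\RL+0.5$.
\end{corollary}
\begin{IEEEproof}
Here $r_1=c_1$, $m_1=\C(J_2)$ and $r_2=s_2-m_1$. Suppose $r_3=c_3$. Adding (\ref{lb}) for user 1, (\ref{la}) for user 2 and $\rho_3\leq c_3$ gives $\Cs\leq\RL$. Otherwise
\begin{equation*}
\RL=c_1-m_1+\max\{m_1,s_2-m_2\}+s_3.
\end{equation*}
Adding (\ref{lb}), (\ref{lc}) and (\ref{la}) for users 1, 2 and 3 respectively gives $\Cs\leq c_1-m_1+e_2+s_3$. The claim follows from $U_2+J_2\leq2\max\{1+J_2,S_2/(1+Q_2)\}$.
\end{IEEEproof}

Together with the capacity results of \cite{LE}, this places $\RL$ within 0.5 bits of $\Cs$ for all 3-user channels outside the regime
\begin{equation*}
1<a_1<\sqrt{1+P_2},\quad(1+a_1^2P_1)^{-1/2}<a_2<1.
\end{equation*}
Example (\ref{ex1}) lies in this regime and shows that the gap there is unbounded.

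Because (\ref{step}) involves only two adjacent users, it also applies when the chain is closed into a cycle. The shortest cycle is the classical 2-user GIC,
\begin{equation*}
Y_1=X_1+a_2X_2+Z_1,\quad Y_2=X_2+a_1X_1+Z_2.
\end{equation*}
Let $R^*$ be the better of the sum rates of time division with power control and of treating interference as noise:
\begin{equation*}
R^*=\max\left\{\C(P_1+P_2),\ \C(\tfrac{P_1}{1+a_2^2P_2})+\C(\tfrac{P_2}{1+a_1^2P_1})\right\}.
\end{equation*}

\begin{corollary}
Every 2-user GIC with $0\leq a_1,a_2\leq1$ satisfies $R^*\geq\frac34\Cs$, and the constant $3/4$ is best possible.
\end{corollary}
\begin{IEEEproof}
Read the indices modulo 2, dropping the convention $a_0=a_K=0$. The proofs of Lemma \ref{local} and (\ref{step}) are unchanged, and the factors $\psi_i$ cancel around the cycle. Hence (\ref{outer}) holds. Since the links are weak, $R^*\geq\max\{s_1,s_2,s_1+s_2-m_1-m_2\}$. Thus $2s_1+(s_2-m_1-m_2)^+\leq2R^*$, and likewise with the users exchanged. Adding these gives $3\Cs\leq4R^*$. For $P_i=p^3$ and $a_i^2=1/p$ we have $R^*\doteq3$, while (\ref{hom}) achieves exponent 4.
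\end{IEEEproof}

Two questions about optimized powers remain. Theorem \ref{weak} shows that the term $K/6$ in Theorem \ref{pc} can be dropped for descent-free channels, but we do not know whether it can be dropped for all channels. We have also not determined the supremum of $\Cs/\RP$ when all links are weak.

\end{document}
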